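\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{question}[equation]{Question}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\matr}{\mathbb{M}}
\newcommand{\Qcat}{\mathbf{Q}}
\newcommand{\Tcat}{\mathbf{T}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\retro}{\mathscr{R}}
\newcommand{\Petz}{\mathrm{P}}
\newcommand{\id}{\mathrm{id}}
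\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cb}{\mathrm{cb}}
\newcommand{\dinv}{\delta_{\mathrm{inv}}}
\newcommand{\dcomp}{\delta_{\circ}}
\newcommand{\dten}{\delta_{\otimes}}
\newcommand{\dtwo}{\delta_{\dagger}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate axioms for retrodiction:\\ dimension-free rigidity of the Petz map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the axioms for retrodiction of Parzygnat and Buscemi determine the Petz recovery map robustly. Consider a rule that reverses every state-preserving channel between faithful states. If the rule is inverting, compositional, tensorial and involutive up to an error $\varepsilon$ in diamond distance, uniformly over all channels, then it is within $25\varepsilon$ of the Petz map on every channel. This holds for rules defined on all finite-dimensional algebras, and for rules defined on all von Neumann algebras with faithful normal states. If the rule commutes with isomorphisms and its errors are at most $1/5$, the distance is at most $\delta/(1-\delta)$, where $\delta$ is the error in tensoriality alone. This bound is optimal to first order, and $1/5$ cannot be replaced by $1/2$. The main step is a de Finetti argument that rounds an approximate monoidal functor to an exact one. The class of systems matters: on type~I algebras with separable predual, even the exact axioms have a solution other than the Petz map.
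\end{abstract}

\tableofcontents

\section{Exact versus approximate retrodiction}

A noisy process usually cannot be undone, but an observer who holds a prior about its input can still reason backwards from its output. Classically this is done with Bayes' rule. Quantum theory offers many candidates, among them the Petz recovery map~\cite{AC,Pe}, its rotated versions~\cite{Wi,STH}, and their averages.

Parzygnat and Buscemi~\cite{PB} proposed to choose among these by asking how a rule behaves when processes are combined. They called a rule satisfying their axioms a \emph{retrodiction functor}. Their main theorem~\cite[Theorem~6.5]{PB} says that the ordinary Petz map is the only rotated Petz map with this property. They also excluded several other candidates, and asked whether any second retrodiction functor exists. Surace, Li and Buscemi~\cite{SLB} proved that there is none on full matrix algebras, and Ono and Umekawa~\cite{OU} extended this to all finite-dimensional algebras. Karmakar and Parzygnat~\cite{KP} showed that the Petz map is a retrodiction functor on von Neumann algebras, and conjectured uniqueness there as well.

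These results concern rules that obey the axioms exactly. They say nothing about a rule that has been computed to finite precision or implemented with noise. Several questions arise.
\begin{itemize}
\item Must a rule that nearly obeys the axioms be near the Petz map?
\item Can the distance be bounded independently of the dimension and of the small eigenvalues of the prior?
\item Which axiom governs that distance?
\item For which classes of infinite systems do the answers persist?
\end{itemize}

To state our answers, let $\retro$ assign to each process $\mE$, with a specified prior, a reverse process $\retro(\mE)$ that takes the prediction back to the prior. Write $\approx$ for equality up to $\varepsilon$ in diamond distance, that is, half the diamond norm. The approximate axioms are the following.
\begin{enumerate}
\item A reversible process $\pi$ is nearly inverted: $\retro(\pi)\approx\pi^{-1}$.
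\item Successive processes can nearly be reversed one at a time: $\retro(\mF\circ\mE)\approx\retro(\mE)\circ\retro(\mF)$.
\item Independent processes can nearly be reversed separately: $\retro(\mE\otimes\mF)\approx\retro(\mE)\otimes\retro(\mF)$.
\item Two reversals nearly cancel: $\retro(\retro(\mE))\approx\mE$.
\end{enumerate}
As in~\cite{PB}, priors and predictions are faithful, and $\retro(\mE)$ is a channel that recovers the prior exactly. One value of $\varepsilon$ must serve for all processes, on systems of every size. We do not assume that $\retro(\mE)$ depends continuously, or even measurably, on the process or the prior.

Our main result, Theorem~\ref{thm:main}, says that such a rule is within $25\varepsilon$ of the Petz map on every process. It applies both to the finite-dimensional setting of~\cite{PB} and to the von Neumann algebraic setting of~\cite{KP}. Its case $\varepsilon=0$ gives finite-dimensional uniqueness and the statement of~\cite[Conjecture~7.1]{KP}. For rules that commute with isomorphisms and have errors at most $1/5$, the distance is at most $\delta/(1-\delta)$, where $\delta$ is the error in the third axiom only. Proposition~\ref{prop:sharp} shows that this is optimal to first order. Proposition~\ref{prop:typeI} shows that the choice of systems cannot be ignored: uniqueness fails, already for $\varepsilon=0$, on type~I algebras with separable predual.

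The exact proof in~\cite{SLB} extrapolates affinely and cancels injective maps, and such steps magnify errors by factors that depend on the dimension. We therefore do not track errors through an exact proof. Instead, we show in Section~\ref{sec:round} that the maps $\retro(\mE^{\otimes n})$ stay close, uniformly in $n$, to the tensor powers of a single channel. Distinct channels have nearly perfectly distinguishable tensor powers, so these new channels satisfy the first three axioms exactly. Passing to large powers in order to remove a bounded error goes back to Hyers~\cite{Hy}. Our way of taking the limit is modelled on the proofs of quantum de Finetti theorems by measurement~\cite{CFS,FSS}. Sections~\ref{sec:structure} and~\ref{sec:modular} then determine the exact rules, and Section~\ref{sec:involutive} brings in the fourth axiom.

\section{Retrodiction as an approximate monoidal functor}

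We use the Heisenberg picture, so that finite and infinite systems can be treated together. Standard facts about von Neumann algebras can be found in~\cite{Ta}.

\begin{definition}
The objects of the category $\Qcat$ are pairs $(M,\varphi)$, where $M$ is a von Neumann algebra and $\varphi$ is a faithful normal state. A \define{morphism} $\mE:(M,\varphi)\to(N,\psi)$ is a normal unital completely positive map with $\psi\circ\mE=\varphi$. The symbol $\otimes$ denotes the spatial tensor product. The \define{distance} between two morphisms with the same source and target is
\[
d(\mE,\mF):=\tfrac12\|\mE-\mF\|_{\cb}\in[0,1].
\]
\end{definition}

Taking trace adjoints identifies the finite-dimensional part of $\Qcat$ with the opposite of the category $\mathbf{States}$ of~\cite{PB}, and the completely bounded norm with the diamond norm. The distance $d$ does not increase when both arguments are composed or tensored with the same morphism. By the Schwarz inequality, the isomorphisms of $\Qcat$ are the state-preserving $*$-isomorphisms.

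We will often use that a positive map $K:M\to N$ with $\psi\circ K\le c\,\varphi$ is automatically normal. Indeed, if $a_i\downarrow0$, then $\psi(\inf_iK(a_i))=0$, and so $K(a_i)\downarrow0$.

For an object $(M,\varphi)$, let $\xi$ be the GNS vector, and let $\Delta$, $J$ and $\sigma^\varphi_t$ be the modular operator, conjugation and automorphisms. We write $\xi a:=Ja^*\xi=\Delta^{1/2}a\xi$. An element $a$ has \define{frequency} $\nu$ if $\sigma^\varphi_t(a)=e^{i\nu t}a$ for all $t$. The elements of frequency zero form the \define{centralizer}. The \define{KMS inner product} on $M$ is
\[
\ip{b}{a}_\varphi:=\ip{b\xi}{\Delta^{1/2}a\xi}.
\]
It is multiplicative on tensor products and satisfies $\ip{1}{a}_\varphi=\varphi(a)$. For $b\ge0$, the functional $\ip{b}{\cdot}_\varphi=\ip{\xi}{(\cdot)JbJ\xi}$ is positive and normal, with norm $\varphi(b)$.

\begin{theorem}[\cite{AC,Pe}; see {\cite[Sections~3 and~4]{KP}}]
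For each morphism $\mE:(M,\varphi)\to(N,\psi)$ there is a unique morphism $\mE^\sharp:(N,\psi)\to(M,\varphi)$ such that $\ip{b}{\mE(a)}_\psi=\ip{\mE^\sharp(b)}{a}_\varphi$ for all $a\in M$ and $b\in N$. It satisfies
\[
(\mF\circ\mE)^\sharp=\mE^\sharp\circ\mF^\sharp,\qquad(\mE\otimes\mF)^\sharp=\mE^\sharp\otimes\mF^\sharp,\qquad\mE^{\sharp\sharp}=\mE,
\]
and $\pi^\sharp=\pi^{-1}$ for every isomorphism $\pi$.
\end{theorem}

The \define{Petz map} and the \define{rotated Petz maps} are
\[
\retro^{\Petz}(\mE):=\mE^\sharp\qquad\text{and}\qquad\retro^{\Petz,t}(\mE):=\sigma^\varphi_{-t}\circ\mE^\sharp\circ\sigma^\psi_t .
\]
In finite dimensions they are the trace adjoints of the maps with these names in~\cite{PB}.

A rule defined on few systems need not extend to more, so the class of systems has to be specified.

\begin{definition}
A \define{theory} is a full subcategory $\Tcat\subseteq\Qcat$ that contains all finite-dimensional objects and is closed under isomorphism and tensor products.
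\begin{enumerate}[(a)]
\item $\Tcat$ is \define{almost periodic} if, in each of its objects, the elements that have a frequency span an ultraweakly dense subspace.
\item $\Tcat$ is \define{countably closed} if, for each sequence of its objects $(M_n,\varphi_n)$, the algebra $\bigotimes_n(M_n,\varphi_n)$, equipped with any faithful normal state, is an object of $\Tcat$.
\end{enumerate}
\end{definition}

The finite-dimensional objects form an almost periodic theory. So do the objects whose algebras are direct sums of type~I factors. The category $\Qcat$ is countably closed, as is its subcategory of algebras with separable predual.

\begin{definition}
A \define{retrodiction family} $\retro$ on a theory assigns to each morphism $\mE:(M,\varphi)\to(N,\psi)$ a morphism $\retro(\mE):(N,\psi)\to(M,\varphi)$. Its four \define{defects} are
\begin{align*}
\dinv&:=\sup d\big(\retro(\pi),\pi^{-1}\big),&
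\dcomp&:=\sup d\big(\retro(\mF\circ\mE),\retro(\mE)\circ\retro(\mF)\big),\\
\dtwo&:=\sup d\big(\retro(\retro(\mE)),\mE\big),&
\dten&:=\sup d\big(\retro(\mE\otimes\mF),\retro(\mE)\otimes\retro(\mF)\big).
\end{align*}
The suprema run over all isomorphisms $\pi$ and all morphisms $\mE,\mF$ of the theory for which the expressions make sense. The family is an \define{inverting monoidal functor} if $\dinv=\dcomp=\dten=0$, and a \define{retrodiction functor} if also $\dtwo=0$. For two families, put
\[
D(\retro,\retro'):=\sup_{\mE}d\big(\retro(\mE),\retro'(\mE)\big).
\]
\end{definition}

One further quantity will be convenient. The \define{relabelling defect} of $\retro$ is
\[
\eta:=\sup d\big(\retro(\pi'\circ\mE\circ\pi),\ \pi^{-1}\circ\retro(\mE)\circ\pi'^{-1}\big),
\]
where $\pi$ and $\pi'$ are isomorphisms. It vanishes exactly when $\retro$ commutes with isomorphisms, as does any rule given by a basis-independent formula. Using each of $\dcomp$ and $\dinv$ twice gives
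\begin{equation}\label{eq:eta}
\eta\le2\dcomp+2\dinv .
\end{equation}

\section{Rounding to an exact functor}\label{sec:round}

The following theorem holds in every theory, and it makes no use of involutivity.

\begin{theorem}\label{thm:round}
Let $\retro$ be a retrodiction family on a theory, and put $s:=\dten+\eta$. If $s$, $\dinv$ and $\dcomp$ are at most $1/5$, then there is a unique inverting monoidal functor $\retro_0$ on that theory with
\[
D(\retro,\retro_0)\le\frac{s}{1-s}.
\]
\end{theorem}

We prepare for the proof by describing the classical statistics of a morphism. A \define{POVM} is a finite family of positive elements with sum $1$. Every finite subset of an algebra lies in the linear span of a POVM.

\begin{definition}
A \define{test} for maps from $(M,\varphi)$ to $(N,\psi)$ consists of POVMs $(a_x)_{x\in X}$ in $M$ and $(b_y)_{y\in Y}$ in $N$. For a linear map $K:M\to N$, put
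\[
[K](x,y):=\ip{b_y}{K(a_x)}_\psi .
\]
For maps $M^{\otimes n}\to N^{\otimes n}$, the same notation refers to the $n$-fold product test. If $\mE$ is a morphism, then $[\mE]$ is a probability distribution with marginals $\varphi(a_x)$ and $\psi(b_y)$. The \define{weak distance} $w(\mE,\mF)$ is the supremum, over all tests, of the total variation distance between $[\mE]$ and $[\mF]$.
\end{definition}

\begin{lemma}\label{lem:weak}
Let $\mE,\mF:(M,\varphi)\to(N,\psi)$ be morphisms.
\begin{enumerate}[(a)]
\item $w(\mE,\mF)\le d(\mE,\mF)$.
\item $w(\mE^\sharp,\mF^\sharp)=w(\mE,\mF)$, and $w$ is unchanged when both arguments are composed with the same isomorphisms.
\item If $\mE\ne\mF$, then $w(\mE^{\otimes n},\mF^{\otimes n})\to1$, and hence $d(\mE^{\otimes n},\mF^{\otimes n})\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $y$, a suitable choice of signs gives
\[
\sum_x\big|\ip{b_y}{(\mE-\mF)(a_x)}_\psi\big|=\Big\langle b_y,(\mE-\mF)\Big(\sum_x\pm a_x\Big)\Big\rangle_\psi\le\psi(b_y)\,\|\mE-\mF\| .
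\]
Summing over $y$ proves (a). Passing to Petz maps exchanges the roles of the two POVMs, and isomorphisms carry POVMs bijectively to POVMs. This proves (b). If $\mE\neq\mF$, some test has $[\mE]\ne[\mF]$. Since $[\mE^{\otimes n}]=[\mE]^{\otimes n}$, the law of large numbers proves (c).
\end{proof}

A permutation $g\in S_n$ acts on a map $A:M^{\otimes n}\to N^{\otimes n}$ by permuting the factors of the source and the target simultaneously. We denote the result by $g\cdot A$.

\begin{lemma}\label{lem:definetti}
Let $s<1$, and let $A_n:(M,\varphi)^{\otimes n}\to(N,\psi)^{\otimes n}$, for $n\geq1$, be morphisms such that
\[
d(g\cdot A_{n+k},\,A_n\otimes A_k)\le s\qquad\text{for all }n,k\ge1\text{ and }g\in S_{n+k}.
\]
Then there is a morphism $\Lambda:(M,\varphi)\to(N,\psi)$ with $d(A_n,\Lambda^{\otimes n})\le s/(1-s)$ for every $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: an exchangeable family.}
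Let $B_n$ be the average of $g\cdot A_n$ over $S_n$. Average the hypothesis over $g$, and then over permutations of the last $k$ factors. This gives
\begin{equation}\label{eq:B}
d(B_{n+k},A_n\otimes B_k)\le s .
\end{equation}
For $n\le k$, let $B_k|_n$ be the marginal $a\mapsto(\id\otimes\psi^{\otimes(k-n)})(B_k(a\otimes1))$. Fix a shift-invariant Banach limit $\mathrm{LIM}$. We apply it to bounded sequences of maps pointwise, against normal functionals. It preserves complete positivity, unitality, the state-preserving condition, and upper bounds on completely bounded norms. Hence
\[
C_n:=\mathrm{LIM}_k\,B_k|_n
\]
is a permutation-invariant morphism, and $C_{n+k}|_n=C_n$.

Take the marginal of~\eqref{eq:B} on the first $n+j$ factors and apply $\mathrm{LIM}_k$. By shift invariance, the first argument becomes $C_{n+j}$. The second becomes $A_n\otimes C_j$, because the limit is a normal map that agrees with $A_n\otimes C_j$ on elementary tensors. Renaming $j$ as $k$, we obtain
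\begin{equation}\label{eq:C}
d(C_{n+k},A_n\otimes C_k)\le s\qquad\text{for all }n,k\ge1 .
\end{equation}

\emph{Step 2: each test has a large atom.}
Fix a test. The distributions $[C_n]$ describe an exchangeable sequence with values in the finite set $X\times Y$. By de Finetti's theorem~\cite{HS}, there is a probability measure $\mu$ on the simplex of distributions on $X\times Y$ such that
\[
[C_n]=\int q^{\otimes n}\,d\mu(q)\qquad\text{for all }n.
\]
Under $[C_n]$, the $X$-coordinates are independent with law $\varphi(a_x)$, and the $Y$-coordinates are independent with law $\psi(b_y)$. By the law of large numbers, $\mu$-almost every $q$ has these two marginals.

By Chebyshev's inequality, the empirical distribution of $n$ independent samples from $q$ lies within $n^{-1/4}$ of $q$ with probability $1-o(1)$, uniformly in $q$. Consider the event that the empirical distributions of the two halves of a sample of size $2n$ are within $2n^{-1/4}$ of each other. It has probability $1-o(1)$ under $[C_{2n}]$. By~\eqref{eq:C} and Lemma~\ref{lem:weak}(a), it has probability at least $1-s-o(1)$ under $[A_n]\otimes[C_n]$.

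The halves are independent under the latter distribution, so we may fix a favourable value of the first half. We obtain a point $q_n$ of the simplex such that, under $[C_n]$, the empirical distribution is within $2n^{-1/4}$ of $q_n$ with probability at least $1-s-o(1)$. Let $q_*$ be a limit point of $(q_n)$. The law of the empirical distribution under $[C_n]$ converges weakly to $\mu$. Hence every closed ball of positive radius around $q_*$ has $\mu$-measure at least $1-s$, and so
\[
m:=\mu(\{q_*\})\ge1-s .
\]

\emph{Step 3: conditioning on the atom.}
For $\mathbf{x}\in X^k$ and $\mathbf{y}\in Y^k$, let $a_{\mathbf x}$ and $b_{\mathbf y}$ be the elements of the product test. Given $E\subseteq X^k\times Y^k$ and a normal completely bounded map $Z:M^{\otimes(n+k)}\to N^{\otimes(n+k)}$, define $Z^E:M^{\otimes n}\to N^{\otimes n}$ by
\[
Z^E(a):=\sum_{\mathbf y}\big(\id\otimes\ip{b_{\mathbf y}}{\cdot}_{\psi^{\otimes k}}\big)\,Z\Big(a\otimes\sum_{\mathbf x:\,(\mathbf x,\mathbf y)\in E}a_{\mathbf x}\Big).
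\]
The inner sums are positive contractions. The functionals are positive, and their norms add up to $1$. Therefore $\|Z^E\|_{\cb}\le\|Z\|_{\cb}$, and $Z^E$ is completely positive whenever $Z$ is. Furthermore,
\[
(A_n\otimes C_k)^E=[C_k](E)\,A_n\qquad\text{and}\qquad C_{n+k}^{E}+C_{n+k}^{E^c}=C_n .
\]

Let $E_k$ be the event that the empirical distribution of $k$ samples is within $k^{-1/4}$ of $q_*$. Then $q^{\otimes k}(E_k)$ tends to $1$ if $q=q_*$, and to $0$ otherwise. By dominated convergence,
\[
[C_k](E_k)\to m\qquad\text{and}\qquad[C_{n+k}^{E_k}]=\int q^{\otimes k}(E_k)\,q^{\otimes n}\,d\mu(q)\to m\,q_*^{\otimes n}.
\]
Put $K_n:=m^{-1}\,\mathrm{LIM}_k\,C_{n+k}^{E_k}$. These maps are completely positive. Applying $Z\mapsto Z^{E_k}$ to $Z=C_{n+k}-A_n\otimes C_k$ and using~\eqref{eq:C} gives the first of the two inequalities
\begin{equation}\label{eq:K1}
\|K_n-A_n\|_{\cb}\le\frac{2s}{1-s},\qquad\psi^{\otimes n}\circ K_n\le\frac{\varphi^{\otimes n}}{1-s}.
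\end{equation}
The second holds because $C_n-C_{n+k}^{E_k}$ is positive. Moreover, $[K_n]=q_*^{\otimes n}$, and $q_*$ has the marginals found in Step~2. Hence
\begin{equation}\label{eq:K2}
\begin{gathered}
\ip{b_1\otimes\dots\otimes b_n}{K_n(a_1\otimes\dots\otimes a_n)}_{\psi^{\otimes n}}=\prod_{l=1}^n\ip{b_l}{K_1(a_l)}_\psi,\\
\ip{b}{K_1(1)}_\psi=\ip{b}{1}_\psi,\qquad\psi(K_1(a))=\varphi(a),
\end{gathered}
\end{equation}
for all $a,a_1,\dots,a_n$ in the span of the first POVM and all $b,b_1,\dots,b_n$ in the span of the second.

\emph{Step 4: removing the test.}
For each pair of finite subsets of $M$ and $N$, choose a test whose spans contain them, and construct the maps $K_n$. Take pointwise ultraweak limits along a cofinal ultrafilter on these pairs. The limits, again denoted $K_n$, are completely positive and satisfy~\eqref{eq:K1}. In particular, they are normal. They satisfy~\eqref{eq:K2} for all elements of $M$ and $N$. Thus $\Lambda:=K_1$ is a morphism and $K_n=\Lambda^{\otimes n}$. The claim now follows from~\eqref{eq:K1}.
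\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Put $r:=s/(1-s)\le1/4$. Fix a morphism $\mE$ and let $A_n:=\retro(\mE^{\otimes n})$. For any $g\in S_{n+k}$, permuting by $g$ and rebracketing turns $\mE^{\otimes(n+k)}$ into $\mE^{\otimes n}\otimes\mE^{\otimes k}$. Therefore $\retro(\mE^{\otimes n}\otimes\mE^{\otimes k})$ is within $\eta$ of $g\cdot A_{n+k}$. It is also within $\dten$ of $A_n\otimes A_k$. Lemma~\ref{lem:definetti} gives a morphism $\retro_0(\mE)$ with
\begin{equation}\label{eq:powers}
d\big(\retro(\mE^{\otimes n}),\retro_0(\mE)^{\otimes n}\big)\le r\qquad\text{for all }n.
\end{equation}
It is unique by Lemma~\ref{lem:weak}(c), since $2r<1$. The case $n=1$ gives $D(\retro,\retro_0)\le r$.

The map $\pi^{\otimes n}$ is an isomorphism whenever $\pi$ is. Also, $(\mF\circ\mE)^{\otimes n}=\mF^{\otimes n}\circ\mE^{\otimes n}$, and $(\mE\otimes\mF)^{\otimes n}$ is a relabelling of $\mE^{\otimes n}\otimes\mF^{\otimes n}$. So~\eqref{eq:powers} and the triangle inequality give, for every $n$,
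\begin{align*}
d\big(\retro_0(\pi)^{\otimes n},(\pi^{-1})^{\otimes n}\big)&\le r+\dinv,\\
d\big(\retro_0(\mF\circ\mE)^{\otimes n},(\retro_0(\mE)\circ\retro_0(\mF))^{\otimes n}\big)&\le3r+\dcomp,\\
d\big(\retro_0(\mE\otimes\mF)^{\otimes n},(\retro_0(\mE)\otimes\retro_0(\mF))^{\otimes n}\big)&\le3r+\eta+\dten .
\end{align*}
Each right-hand side is at most $19/20$. By Lemma~\ref{lem:weak}(c), $\retro_0$ is an inverting monoidal functor. Any inverting monoidal functor within $r$ of $\retro$ satisfies~\eqref{eq:powers}, and hence equals $\retro_0$.
\end{proof}

\section{The structure of inverting monoidal functors}\label{sec:structure}

We next compare an exact functor with the Petz map. The strategy comes from the finite-dimensional work. The controlled swap, the reduction to a family of symmetries, and the use of a compensating ancilla appear in~\cite{SLB}. Treating classical systems first, and then measurements, is the route taken in~\cite{OU}. We give full proofs in a form that does not count dimensions.

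\begin{definition}
A \define{natural family} $\theta$ on a theory assigns to each object $(M,\varphi)$ a $\varphi$-preserving unital $*$-homomorphism $\theta_\varphi:M\to M$, such that $\theta_{\varphi\otimes\psi}=\theta_\varphi\otimes\theta_\psi$, and $\pi\circ\theta_\varphi=\theta_\psi\circ\pi$ for every isomorphism $\pi:(M,\varphi)\to(N,\psi)$.
\end{definition}

\begin{proposition}\label{prop:natural}
For each inverting monoidal functor $\retro$ on a theory, there is a natural family $\theta$ such that $\retro(\mE)^\sharp\circ\theta_\varphi=\theta_\psi\circ\mE$ for every morphism $\mE:(M,\varphi)\to(N,\psi)$.
\end{proposition}

Both $F(\mE):=\retro(\mE)^\sharp$ and $F'(\mE):=\retro(\mE^\sharp)$ are covariant functors that fix objects and isomorphisms and preserve tensor products. The next lemma uses only these properties.

\begin{lemma}\label{lem:classical}
The functors $F$ and $F'$ fix every morphism between finite-dimensional commutative objects.
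\end{lemma}

\begin{proof}
There is exactly one morphism from $\CC$ to any object, and exactly one in the other direction. Hence $F$ fixes all inclusions $a\mapsto a\otimes1$ and all slice maps $\id\otimes\psi$.

Let $\mE_0,\mE_1:(M,\varphi)\to(N,\psi)$, and give $\CC^2$ the state $(1-t,t)$, where $0<t<1$. The mixture $(1-t)\mE_0+t\mE_1$ is the following composite. Include $M$ as the first factor of $M\otimes M\otimes\CC^2$. Swap the two copies of $M$ over the second point of $\CC^2$. Apply $\mE_0\otimes\mE_1\otimes\id$, make the same controlled swap of the copies of $N$, and slice off the last two factors. The controlled swaps are isomorphisms. Applying $F$ to this composite shows that $F$ is affine on each set of morphisms.

Morphisms $(\CC^X,p)\to(\CC^Y,q)$ correspond affinely to distributions on $X\times Y$ with marginals $p$ and $q$. Let $g$ be a measure-preserving permutation of $X^2\times Y^2$, equipped with $p\otimes p\otimes q\otimes q$. Consider the joint law of the first $X$-coordinate of $g(\omega)$ and the first $Y$-coordinate of $\omega$. It corresponds to an inclusion followed by an isomorphism and a slice, so $F$ fixes it. The identity permutation gives $p\otimes q$. For $x\ne x'$ and $y\ne y'$, the transposition of $(x,x',y,y')$ and $(x',x,y',y)$ gives
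\[
p\otimes q-p_xp_{x'}q_yq_{y'}\,(\mathbf 1_x-\mathbf 1_{x'})\otimes(\mathbf 1_y-\mathbf 1_{y'}).
\]
The affine hull of these distributions contains every distribution with marginals $p$ and $q$. Since $F$ is affine, it fixes them all. The proof for $F'$ is the same.
\end{proof}

An \define{effect} is an element $a$ with $0\le a\le1$. For an effect $a\ne0,1$ of $(M,\varphi)$, let
\[
\mathcal{M}_a:\big(\CC^2,(\varphi(a),1-\varphi(a))\big)\to(M,\varphi)
\]
be the morphism that sends $e:=(1,0)$ to $a$.

\begin{proof}[Proof of Proposition~\ref{prop:natural}]
Define $\theta_\varphi(a):=F(\mathcal M_a)(e)$ for effects $a\ne0,1$, and let $\theta_\varphi$ fix $0$ and $1$. Since $\mE\circ\mathcal M_a=\mathcal M_{\mE(a)}$, we have
\begin{equation}\label{eq:intertwine}
F(\mE)\circ\theta_\varphi=\theta_\psi\circ\mE
\end{equation}
on effects. By Lemma~\ref{lem:classical}, $\theta$ is the identity on the effects of finite-dimensional commutative objects.

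Suppose that $a$, $b$ and $a+b$ are effects. The nonzero members of the POVM $(a,b,1-a-b)$ define a morphism $\mathcal K$ from a finite-dimensional commutative object into $(M,\varphi)$. By~\eqref{eq:intertwine}, $\theta_\varphi\circ\mathcal K$ agrees on effects with the linear map $F(\mathcal K)$. Hence $\theta_\varphi(a+b)=\theta_\varphi(a)+\theta_\varphi(b)$, and $\theta_\varphi(ta)=t\theta_\varphi(a)$ for $t\in[0,1]$. So $\theta_\varphi$ extends to a positive unital $\varphi$-preserving linear map, which is necessarily normal, and~\eqref{eq:intertwine} holds on all of $M$. In particular, $\theta$ commutes with isomorphisms. Applying~\eqref{eq:intertwine} to $\mathcal M_a\otimes\mathcal M_b$ at $e\otimes e$ gives
\[
\theta_{\varphi\otimes\psi}(a\otimes b)=\theta_\varphi(a)\otimes\theta_\psi(b),
\]
first for effects other than $0$ and $1$, and then for all $a,b$ by linearity.

It remains to prove that $\theta_\varphi$ is multiplicative. Construct $\theta'$ from $F'$ in the same way. By Lemma~\ref{lem:classical},
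\[
\mathcal M_b^\sharp\circ\mathcal M_a=F(\mathcal M_b^\sharp)\circ F(\mathcal M_a)=F'(\mathcal M_b)^\sharp\circ F(\mathcal M_a).
\]
Evaluating at $e$ and pairing with $e$ gives
\begin{equation}\label{eq:pairing}
\ip{b}{a}_\varphi=\ip{\theta'_\varphi(b)}{\theta_\varphi(a)}_\varphi ,
\end{equation}
which extends to all $a,b\in M$. Thus $\theta_\varphi$ and $\theta'_\varphi$ are injective.

Let $\tau$ be the tracial state on $\matr_2$. The maps $\theta_\tau$ and $\theta_{\tau\otimes\tau}$ commute with all unitary conjugations. By Schur's lemma, they act on traceless matrices as scalars $c$ and $c'$. Evaluating on $z\otimes1$ and $z\otimes z$, with $z\neq0$ traceless, gives $c=c'=c^2$. Injectivity forces $c=1$, so $\theta_\tau=\id$. Tensoring with copies of $(\matr_2,\tau)$ now shows that $\theta_\varphi$ is completely positive, and the same holds for $\theta'_\varphi$.

Equation~\eqref{eq:pairing} says that $(\theta'_\varphi)^\sharp\circ\theta_\varphi=\id$. The Schwarz inequalities for $(\theta'_\varphi)^\sharp$ and $\theta_\varphi$ give
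\[
\varphi(a^*a)\le\varphi\big(\theta_\varphi(a)^*\theta_\varphi(a)\big)\le\varphi\big(\theta_\varphi(a^*a)\big)=\varphi(a^*a).
\]
Since $\varphi$ is faithful, the positive element $\theta_\varphi(a^*a)-\theta_\varphi(a)^*\theta_\varphi(a)$ vanishes. By polarization, $\theta_\varphi$ is a $*$-homomorphism.
\end{proof}

For $\nu\in\R$, let $\rho_\nu$ be the state on $\matr_2$ whose density matrix is proportional to $\mathrm{diag}(e^\nu,1)$. The matrix unit $e_{12}$ has frequency $\nu$ in this state.

\begin{lemma}\label{lem:character}
For each natural family $\theta$ there is a homomorphism $\chi$ from $\R$ to the unit circle such that $\theta_\varphi(a)=\chi(\nu)a$ whenever $a$ has frequency $\nu$ in an object $(M,\varphi)$.
\end{lemma}

\begin{proof}
The automorphism $\theta_\tau$ of $\matr_2$ commutes with all automorphisms, so it is the identity. Let $u$ be a unitary in the centralizer of $\varphi$. Conjugation by $1\otimes e_{11}+u\otimes e_{22}$ preserves $\varphi\otimes\tau$, so it commutes with $\theta_\varphi\otimes\id$. It sends $1\otimes e_{21}$ to $u\otimes e_{21}$, and hence $\theta_\varphi(u)=u$. Thus $\theta$ fixes centralizers pointwise.

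In particular, $\theta_{\rho_\nu}$ fixes $e_{11}$ and $e_{22}$, so $\theta_{\rho_\nu}(e_{12})=\chi(\nu)e_{12}$ for some phase $\chi(\nu)$. If $a$ has frequency $\nu$, then $a\otimes e_{21}$ is in the centralizer of $\varphi\otimes\rho_\nu$. This gives $\theta_\varphi(a)=\chi(\nu)a$. Taking $a=e_{12}\otimes e_{12}$ in $\rho_\nu\otimes\rho_{\nu'}$ shows that $\chi(\nu+\nu')=\chi(\nu)\chi(\nu')$.
\end{proof}

\section{Infinite tensor products and the modular group}\label{sec:modular}

Lemma~\ref{lem:character} determines a natural family on an almost periodic theory. For a general state, however, the scalars may be the only elements with a frequency. We need to control $\theta$ on elements that are only approximately in the centralizer, and infinite tensor products provide that control.

\begin{proposition}\label{prop:modular}
For each natural family $\theta$ on a countably closed theory, there is a $t\in\R$ such that $\theta_\varphi=\sigma^\varphi_{-t}$ for every object $(M,\varphi)$.
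\end{proposition}

The proof rests on the following inequality. To obtain it, we apply Connes' $2\times2$ matrix construction~\cite{Co} to two product states. We drop the subscript on $\theta$ when the object is clear.

\begin{lemma}\label{lem:uniform}
In the setting of Proposition~\ref{prop:modular}, there is a constant $c$ such that
\[
1-|\varphi(u\,\theta(u)^*)|\le c\,\|u\xi-\xi u\|^2
\]
for every object $(M,\varphi)$ and every unitary $u\in M$.
\end{lemma}

\begin{proof}
Suppose not. For each $j\geq1$, choose an example violating the inequality with $c=2^j$. Let $\lambda_j\in(0,1]$ be its left-hand side, and repeat this example $\lceil1/\lambda_j\rceil\le2/\lambda_j$ times. This produces objects $(M_n,\varphi_n)$ and unitaries $u_n\in M_n$ such that, with $v_n:=u_n\theta(u_n)^*$,
\begin{equation}\label{eq:sums}
\sum_n\|u_n\xi_n-\xi_nu_n\|^2<\infty\qquad\text{and}\qquad\sum_n\big(1-|\varphi_n(v_n)|\big)=\infty .
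\end{equation}

The unit vector $\zeta_n:=u_nJ_nu_nJ_n\xi_n$ is cyclic for $M_n'$ and induces the state $\psi_n:=\varphi_n(u_n^*\,\cdot\,u_n)$. The number $\ip{\xi_n}{\zeta_n}=\ip{u_n^*}{u_n^*}_{\varphi_n}$ is real, so
\[
1-\ip{\xi_n}{\zeta_n}=\tfrac12\|\zeta_n-\xi_n\|^2=\tfrac12\|u_n\xi_n-\xi_nu_n\|^2 .
\]
These numbers are summable. By von Neumann's criterion~\cite{vN}, the infinite tensor products of the GNS spaces along $(\xi_n)$ and along $(\zeta_n)$ coincide. For $k\ge0$, put $(N_k,\varphi_{>k}):=\bigotimes_{n>k}(M_n,\varphi_n)$. The vector $\bigotimes_{n>k}\zeta_n$ is cyclic for $N_k'$, so it induces a faithful normal state $\psi_{>k}$ on $N_k$. Define a faithful normal state on $N_k\otimes\matr_2$ by
\[
\omega_k\Big(\sum_{i,j}a_{ij}\otimes e_{ij}\Big):=\tfrac12\varphi_{>k}(a_{11})+\tfrac12\psi_{>k}(a_{22}).
\]
This is an object of the theory, by countable closedness. The projections $1\otimes e_{11}$ and $1\otimes e_{22}$ lie in its centralizer, so $\theta$ fixes them. Hence $\theta_{\omega_k}(1\otimes e_{21})=w_k\otimes e_{21}$ for a unitary $w_k\in N_k$.

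Fix $k\geq1$ and let $U:=u_1\otimes\dots\otimes u_k$. Conjugation by $1\otimes1\otimes e_{11}+U\otimes1\otimes e_{22}$ is an isomorphism
\[
\pi:\Big(\bigotimes_{n\le k}(M_n,\varphi_n)\Big)\otimes(N_k\otimes\matr_2,\omega_k)\to(N_0\otimes\matr_2,\omega_0),
\]
and it sends $U^*\otimes1\otimes e_{21}$ to $1\otimes e_{21}$. Since $\theta$ is natural,
\[
w_0\otimes e_{21}=\pi\big(\theta(U)^*\otimes w_k\otimes e_{21}\big)=v_1\otimes\dots\otimes v_k\otimes w_k\otimes e_{21}.
\]
The unit vector $w_0\bigotimes_n\xi_n$ has a nonzero inner product $\gamma$ with some unit vector of the form $\zeta\otimes\bigotimes_{n>m}\xi_n$, because such vectors are total. The factorization of $w_0$ gives
\[
0<|\gamma|\le\prod_{n=m+1}^k|\varphi_n(v_n)|\qquad\text{for every }k>m.
\]
This contradicts the second part of~\eqref{eq:sums}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modular}]
Let $x$ be self-adjoint and put $u=e^{ihx}$. Since $\varphi(\theta(x))=\varphi(x)$, expanding in $h$ gives
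\begin{align*}
|\varphi(u\,\theta(u)^*)|&=1-\tfrac12h^2\|(\theta(x)-x)\xi\|^2+O(h^3),\\
\|u\xi-\xi u\|^2&=h^2\|x\xi-\xi x\|^2+O(h^3).
\end{align*}
Lemma~\ref{lem:uniform} therefore implies that, in every object,
\begin{equation}\label{eq:infinitesimal}
\|(\theta(x)-x)\xi\|\le\sqrt{2c}\,\|x\xi-\xi x\| .
\end{equation}

Let $a\in M$ and $\nu\in\R$. Apply~\eqref{eq:infinitesimal} in $(M\otimes\matr_2,\varphi\otimes\rho_\nu)$, whose GNS vector is $\Xi=\xi\otimes\xi_\nu$, to $x=y+y^*$ with $y=a\otimes e_{21}$. Let $\chi$ be as in Lemma~\ref{lem:character}. The vectors $e_{21}\xi_\nu$ and $e_{12}\xi_\nu$ are orthogonal, so the left-hand side is at least $\|(\theta(a)-\chi(\nu)a)\xi\|\,\|e_{21}\xi_\nu\|$. Since $y^*\Xi-\Xi y^*=-J(y\Xi-\Xi y)$, we also have
\[
\|x\Xi-\Xi x\|\le2\|y\Xi-\Xi y\|=2\|(1-e^{-\nu/2}\Delta^{1/2})a\xi\|\,\|e_{21}\xi_\nu\| .
\]
Let $V$ be the isometry $a\xi\mapsto\theta(a)\xi$, and put $c':=2\sqrt{2c}$. As $M\xi$ is a core for $\Delta^{1/2}$, we obtain
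\begin{equation}\label{eq:spectral}
\|(V-\chi(\nu))\zeta\|\le c'\,\|(1-e^{-\nu/2}\Delta^{1/2})\zeta\|\qquad\text{for all }\zeta\in\mathrm{Dom}(\Delta^{1/2}).
\end{equation}

Taking $\zeta=e_{12}\xi_{\nu'}$ in the object $(\matr_2,\rho_{\nu'})$ gives $|\chi(\nu')-\chi(\nu)|\le c'|1-e^{(\nu'-\nu)/2}|$. So $\chi$ is continuous, and $\chi(\nu)=e^{-it\nu}$ for some $t\in\R$.

Return to an arbitrary object. By naturality, $\theta_\varphi$ commutes with the modular automorphisms, so $V$ commutes with the spectral projections of $\log\Delta$. Let $h>0$. On the spectral subspace of $[\nu,\nu+h)$, inequality~\eqref{eq:spectral} bounds the norm of $V-\Delta^{-it}$ by $c'(e^{h/2}-1)+|t|h$. For $\nu\in h\mathbb Z$, these subspaces form an orthogonal decomposition that reduces $V-\Delta^{-it}$. The same bound therefore holds on the whole space. Letting $h\to0$ gives $V=\Delta^{-it}$, that is, $\theta_\varphi=\sigma^\varphi_{-t}$.
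\end{proof}

\begin{corollary}\label{cor:exact}
Let $\retro$ be an inverting monoidal functor on an almost periodic or countably closed theory. Then there is a natural family of automorphisms $\theta$ with
\[
\retro(\mE)=\theta_\varphi\circ\mE^\sharp\circ\theta_\psi^{-1}.
\]
On a countably closed theory, $\retro=\retro^{\Petz,t}$ for some $t\in\R$.
\end{corollary}

\begin{proof}
Take $\theta$ from Proposition~\ref{prop:natural}. In the countably closed case, apply Proposition~\ref{prop:modular}. In the almost periodic case, $\theta_\varphi$ is injective, and its range is a von Neumann subalgebra. By Lemma~\ref{lem:character}, this range contains every element with a frequency, so $\theta_\varphi$ is onto. In both cases $\retro(\mE)^\sharp=\theta_\psi\circ\mE\circ\theta_\varphi^{-1}$, and we take the Petz map of each side.
\end{proof}

Combining this with Theorem~\ref{thm:round} describes the rules that nearly satisfy the first three axioms.

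\begin{corollary}\label{cor:rotated}
Let $\retro$ be a retrodiction family on a countably closed theory, and put $s:=\dten+\eta$. If $s$, $\dinv$ and $\dcomp$ are at most $1/5$, then $D(\retro,\retro^{\Petz,t})\le s/(1-s)$ for some $t\in\R$.
\end{corollary}

In finite dimensions, the exact versions of this statement in~\cite{SLB,OU} assume continuity in the prior. On a countably closed theory, that assumption is not needed.

\section{Approximately involutive retrodiction}\label{sec:involutive}

The fourth axiom needs separate care, because it applies $\retro$ to a map that is known only approximately, and $\retro$ need not be continuous. We deal with this by using the weak distance, which the functors of Corollary~\ref{cor:exact} preserve.

\begin{theorem}\label{thm:main}
Let $\retro$ be a retrodiction family on an almost periodic or countably closed theory, such as the theory of all finite-dimensional objects or the whole of $\Qcat$.
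\begin{enumerate}[(a)]
\item Put $s:=\dten+\eta$. If $s$, $\dinv$, $\dcomp$ and $\dtwo$ are at most $1/5$, then
\[
D(\retro,\retro^{\Petz})\le\frac{s}{1-s}.
\]
\item If the four defects $\dinv$, $\dcomp$, $\dten$ and $\dtwo$ are at most $\varepsilon$, then
\[
D(\retro,\retro^{\Petz})\le25\varepsilon .
\]
For $\varepsilon\le1/25$, the bound improves to $5\varepsilon/(1-5\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $r:=s/(1-s)\le1/4$, and let $\retro_0$ be the functor of Theorem~\ref{thm:round}. By Corollary~\ref{cor:exact}, $\retro_0(\mE)=\theta_\varphi\circ\mE^\sharp\circ\theta_\psi^{-1}$. So $\retro_0$ preserves the weak distance, by Lemma~\ref{lem:weak}(b).

Fix a morphism $\mE$ and put $\mF_n:=\retro(\mE^{\otimes n})$. Then
\begin{align*}
w\big(\retro_0(\retro_0(\mE))^{\otimes n},\retro_0(\mF_n)\big)&=w\big(\retro_0(\mE^{\otimes n}),\mF_n\big)\le r,\\
w\big(\retro_0(\mF_n),\retro(\mF_n)\big)&\le r,\\
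w\big(\retro(\mF_n),\mE^{\otimes n}\big)&\le\dtwo .
\end{align*}
The three bounds add up to at most $7/10$, for every $n$. Lemma~\ref{lem:weak}(c) gives $\retro_0(\retro_0(\mE))=\mE$. In terms of $\theta$, this reads
\[
\theta_\psi^2\circ\mE\circ\theta_\varphi^{-2}=\mE .
\]
Take $\mE=\mathcal M_a$, on whose commutative source $\theta$ is the identity. It follows that $\theta^2$ fixes every effect, so $\theta^2=\id$ on every object. The homomorphism of Lemma~\ref{lem:character} then satisfies $\chi(\nu)=\chi(\nu/2)^2=1$ for all $\nu$. On an almost periodic theory, this gives $\theta=\id$ by density. On a countably closed theory we have $\chi(\nu)=e^{-it\nu}$, so $t=0$ and again $\theta=\id$. Thus $\retro_0=\retro^{\Petz}$.

(b) By~\eqref{eq:eta}, $s\le5\varepsilon$. If $\varepsilon\le1/25$, part (a) gives the bound $5\varepsilon/(1-5\varepsilon)$, which is at most $25\varepsilon$. If $\varepsilon>1/25$, use $D\le1$.
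\end{proof}

\begin{remark}
The triangle inequality gives $\dten\le3D(\retro,\retro^{\Petz})$ for every family. So if $\eta=0$ in Theorem~\ref{thm:main}(a), then
\[
\frac{\dten}{3}\le D(\retro,\retro^{\Petz})\le\frac{\dten}{1-\dten}.
\]
The other three defects only have to stay below a fixed threshold, after which tensoriality determines the distance up to a constant factor.
\end{remark}

The next two propositions mark the limits of Theorem~\ref{thm:main}. The first concerns its constants, and the second its assumption on the theory.

\begin{proposition}\label{prop:sharp}
The following families exist on every theory.
\begin{enumerate}[(a)]
\item For $0<h\le1/15$, a family $\retro^{h}$ with $\eta=\dinv=0$, $\dcomp\le3h$, $\dtwo=h$ and $\dten=h+2h^2$, such that $D(\retro^h,\retro^{\Petz})=h$.
\item A family $\retro^{\pm}$ with $\eta=\dinv=0$ and $\dcomp,\dten,\dtwo\le1/2$, such that $D(\retro^\pm,\retro^{\Petz})=1$.
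\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:constants}.
\end{proof}

By (a), the bound $s/(1-s)=s+O(s^2)$ is optimal to first order. By (b), the threshold $1/5$ cannot be replaced by $1/2$, in the sense that defects of size $1/2$ allow the largest possible distance from the Petz map.

\begin{proposition}\label{prop:typeI}
On the theory of all objects $(M,\varphi)$ with $M$ of type~I and with separable predual, there is a retrodiction functor $\retro^{\mathrm I}\neq\retro^{\Petz}$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:typeI}.
\end{proof}

\section{A summary of families and their defects}

We have shown that a rule which obeys the retrodiction axioms up to a small uniform error is uniformly close to the Petz map, on every almost periodic or countably closed theory. The estimate is linear in the error and does not depend on the systems or the priors. Rounding to an exact functor works in any theory. The assumption on the theory enters only in identifying that functor, and the type~I example shows that it cannot simply be dropped.

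Table~\ref{tab:summary} collects the examples. Its entries equal to $1$ for $\retro^{\Petz,t}$ and $\retro^{\mathrm I}$ follow from Lemma~\ref{lem:weak}(c), because these families are exactly tensorial. In particular, the failure of involutivity found in~\cite[Theorem~6.5]{PB} is as large as possible, however small $t\neq0$ is.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
&$\retro^{\Petz}$&$\retro^{\Petz,t}$, $t\ne0$&$\retro^h$&$\retro^\pm$&$\retro^{\mathrm I}$\\
\hline
Inverting, $\dinv$&$0$&$0$&$0$&$0$&$0$\\
Compositionality, $\dcomp$&$0$&$0$&$\le3h$&$\le1/2$&$0$\\
Tensoriality, $\dten$&$0$&$0$&$h+2h^2$&$\le1/2$&$0$\\
Involutivity, $\dtwo$&$0$&$1$&$h$&$\le1/2$&$0$\\
\hline
Distance to $\retro^{\Petz}$&$0$&$1$&$h$&$1$&$1$
\end{tabular}
\caption{Defects of the families considered here. All have $\eta=0$. The last is defined on the theory of Proposition~\ref{prop:typeI}, which is neither almost periodic nor countably closed.}
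\label{tab:summary}
\end{table}

Two problems are left open by these examples.

\begin{question}
For finite-dimensional families with $\eta=0$, how large can the four defects be while still forcing $D(\retro,\retro^{\Petz})<1$? The critical value lies between $1/5$ and $1/2$. Also, is the Petz map the only retrodiction functor on the theory of all semifinite von Neumann algebras with faithful normal states?
\end{question}

\appendix

\section{A perturbed bit and a mixture of two rotations}\label{app:constants}

Here we prove Proposition~\ref{prop:sharp}.

(a) Give $\CC^2$ the uniform state. Its morphisms to itself are the maps $T_c$, for $c\in[-1,1]$, that multiply $(1,-1)$ by $c$. They satisfy $T_c^\sharp=T_c$ and $d(T_c,T_{c'})=|c-c'|/2$. Call a morphism \emph{special} if it has the form $\pi'\circ T_h\circ\pi$ with $\pi,\pi'$ isomorphisms. Put
\[
\retro^h(\pi'\circ T_h\circ\pi):=\pi^{-1}\circ T_{3h}\circ\pi'^{-1},
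\]
and put $\retro^h(\mE):=\mE^\sharp$ for all other morphisms. This is well defined, because its value on a special $\mE:(M,\varphi)\to(N,\psi)$ is $3\mE^\sharp-2\psi(\cdot)1$.

By construction, $\eta=\dinv=0$ and $D(\retro^h,\retro^{\Petz})=h$. The triangle inequality gives $\dcomp\le3h$. The map $T_{3h}$ is not special, and $\mE^\sharp$ is special only if $\mE$ is. Hence $\dtwo=h$.

Suppose that $\mE\otimes\mF$ is special. It has rank two and acts between two-dimensional algebras, so one factor is special and the other acts between one-dimensional algebras. Tensoriality is exact for such a pair. Otherwise $\retro^h(\mE\otimes\mF)=\mE^\sharp\otimes\mF^\sharp$, and the error is at most $h$ unless both factors are special. In that case it is the total variation distance between two tosses of a coin with head probability $(1+3h)/2$ and two tosses of a coin with head probability $(1+h)/2$. Only the outcome of two heads is more likely for the first coin, so the error is
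\[
\frac{(1+3h)^2-(1+h)^2}{4}=h+2h^2 .
\]

(b) Fix $t\ne0$ and let $\retro^\pm:=\frac12(\retro^{\Petz,t}+\retro^{\Petz,-t})$. This family was used in~\cite[Appendix~B]{PB} to show that mixtures can violate the exact axioms. Both summands are inverting monoidal functors, so $\eta=\dinv=0$.

Expand $\retro^\pm(\mE)\circ\retro^\pm(\mF)$ into four terms. The two with equal signs add up to $\frac12\retro^\pm(\mF\circ\mE)$, and the other two add up to half of a morphism. Hence $\dcomp\le1/2$. The same expansion gives $\dten\le1/2$. In $\retro^\pm(\retro^\pm(\mE))$, the two terms with opposite signs add up to $\frac12\mE$, so $\dtwo\le1/2$.

By~\cite[Theorem~6.5]{PB}, there is a finite-dimensional $\mE$ with $\retro^{\Petz,t}(\mE)\ne\mE^\sharp$. Conjugating by the modular automorphisms shows that $\retro^{\Petz,-t}(\mE)\ne\mE^\sharp$ as well. Choose one test that distinguishes $\mE^\sharp$ from both maps. Consider the event that the empirical distribution of $n$ samples lies in a sufficiently small fixed ball around $[\mE^\sharp]$. Its probability tends to $1$ under $[\retro^{\Petz}(\mE^{\otimes n})]$, and to $0$ under $[\retro^\pm(\mE^{\otimes n})]$. Lemma~\ref{lem:weak}(a) gives $D(\retro^\pm,\retro^{\Petz})=1$.\qed

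\section{A second retrodiction functor on type I algebras}\label{app:typeI}

Here we prove Proposition~\ref{prop:typeI}. We will assign to each object a self-adjoint unitary $S_\varphi$ in its centralizer, such that
\begin{equation}\label{eq:signs}
S_{\varphi\otimes\psi}=S_\varphi\otimes S_\psi,\qquad\pi(S_\varphi)=S_\psi\quad\text{for all isomorphisms }\pi:(M,\varphi)\to(N,\psi),
\end{equation}
and such that some $S_\psi$ is not central. Given these, put
\[
\retro^{\mathrm I}(\mE):=\Ad_{S_\varphi}\circ\mE^\sharp\circ\Ad_{S_\psi}.
\]
This is a rotation of the kind introduced in~\cite{STH}. By~\eqref{eq:signs} and $S_\varphi^2=1$, it is an inverting monoidal functor. It is involutive because $\Ad_{S_\varphi}^\sharp=\Ad_{S_\varphi}$. If it were the Petz map, then $\Ad_{S_\psi}\circ\mathcal M_a=\mathcal M_a$ for all effects $a\ne0,1$, and every $S_\psi$ would be central.

The idea of the construction is to attach a sign to each qubit factor whose frequency is random, and rationally independent of all the other frequencies present.

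\medskip\noindent\emph{A single density operator.}
Let $\rho$ be a faithful density operator on a separable Hilbert space. Let $L(\rho)$ be the set of logarithms of its eigenvalues, and let $G(\rho)$ be the $\QQ$-linear span of the differences of elements of $L(\rho)$. Fix a countable $\QQ$-subspace $W\subset\R$.

Call a projection $p$ a \define{$W$-switch} of $\rho$ if the following two conditions hold.
\begin{enumerate}[(i)]
\item There is a $\QQ$-linear map $\ell:\R\to\QQ$, vanishing on $W$, such that $\ell(\log\rho)-p$ is a scalar. Here $\ell$ is applied to the eigenvalues of $\log\rho$.
\item There is a $g\in(0,1]$ such that $\tr(p\rho^k)=e^{kg}\,\tr((1-p)\rho^k)$ for all integers $k\ge1$.
\end{enumerate}
Condition (i) involves only the restriction of $\ell$ to $G(\rho)$. It therefore depends on $W$ only through $W\cap G(\rho)$.

There are only finitely many switches. To see this, note that (i) makes $p$ the spectral projection of a subset $L^1\subseteq L(\rho)$. Let $L^0$ be the complement. By (ii), the positive trace-class operators $p\rho$ and $e^g(1-p)\rho$ have the same nonzero eigenvalues. So $L^1=L^0+g$, and both sets are nonempty. It follows that $\ell(g)=1$. Since $\ell$ takes only two values on $L(\rho)$, we obtain
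\begin{equation}\label{eq:levels}
L^1=\{x\in L(\rho):x-g\in L(\rho)\}.
\end{equation}
Thus $g$ determines $p$. The maximum of $L(\rho)$ lies in $L^1$, so $g=\max L(\rho)-x$ for some $x\in L(\rho)$. Only finitely many $x\in L(\rho)$ lie within $1$ of the maximum. We may therefore define a self-adjoint unitary commuting with $\rho$ by
\[
S_W(\rho):=\prod_{p\text{ a $W$-switch of }\rho}(1-2p).
\]

We claim that
\begin{equation}\label{eq:product}
(G(\rho)+W)\cap(G(\rho')+W)=W\quad\Longrightarrow\quad S_W(\rho\otimes\rho')=S_W(\rho)\otimes S_W(\rho').
\end{equation}
Suppose that $\ell$ witnesses a switch of $\rho\otimes\rho'$. The sumset $\ell(L(\rho))+\ell(L(\rho'))$ has two elements, so one summand is a singleton. The switch is thus of the form $p\otimes1$ or $1\otimes p'$. Cancelling $\tr(\rho'^k)$ or $\tr(\rho^k)$ in (ii) shows that $p$, respectively $p'$, is a switch.

Conversely, let $\ell$ witness a switch $p$ of $\rho$. By the hypothesis of~\eqref{eq:product}, some $\QQ$-linear map $\R\to\QQ$ agrees with $\ell$ on $G(\rho)+W$ and vanishes on $G(\rho')+W$. This map witnesses the switch $p\otimes1$. The same argument applies to $\rho'$, which proves~\eqref{eq:product}.

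\medskip\noindent\emph{Fields of density operators.}
We use the central decomposition~\cite[Sections~IV.8 and~V.1]{Ta}. Each object of the theory is a direct integral
\[
\int_Z^\oplus\big(B(H_z),\tr(\rho_z\,\cdot)\big)\,d\mu(z)
\]
over a standard probability space, with $H_z$ separable and $\rho_z$ faithful. An isomorphism is given, up to null sets, by a measure-preserving identification of the bases and a measurable field of unitaries that conjugates the densities. A tensor product is described by the field $\rho_z\otimes\rho'_{z'}$ over the product of the bases.

The eigenvalues $\lambda_1(z)\ge\lambda_2(z)\ge\cdots$ of $\rho_z$ are measurable. So $G(\rho_z)$ is enumerated by countably many measurable functions of $z$. The distribution of each of these functions has countably many atoms, and hence the set
\[
\Gamma:=\big\{x\in\R:\mu\{z:x\in G(\rho_z)\}>0\big\}
\]
is countable. By its definition,
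\begin{equation}\label{eq:generic}
\text{for each countable }Y\subset\R,\text{ we have }G(\rho_z)\cap Y\subseteq\Gamma\text{ for almost every }z.
\end{equation}
Choose a countable $\QQ$-subspace $W\supseteq\Gamma$, and put
\[
S_\varphi:=\int_Z^\oplus S_W(\rho_z)\,d\mu(z).
\]

This field is measurable. Indeed, the candidates for switches are the measurable projections given by~\eqref{eq:levels} with $g=\log(\lambda_1/\lambda_j)$. Condition (ii) consists of countably many measurable conditions. Let $\epsilon_i\in\{0,1\}$ be the value of a candidate on the $i$th eigenvector. Condition (i) says that
\[
\sum_in_i\log\lambda_i\in W\quad\Longrightarrow\quad\sum_in_i\epsilon_i=0
\]
for every finitely supported integer sequence $(n_i)$ with sum zero. These are again countably many measurable conditions.

By~\eqref{eq:generic}, $G(\rho_z)\cap W=G(\rho_z)\cap\Gamma$ almost everywhere, so $S_\varphi$ does not depend on $W$. The construction is invariant under unitary conjugation of the fibres and under measure-preserving changes of the base. This gives the second part of~\eqref{eq:signs}, and also shows that the choice of decomposition is irrelevant.

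For the first part of~\eqref{eq:signs}, choose one $W$ containing the sets $\Gamma$ of the two objects and of their tensor product. For each $z'$, apply~\eqref{eq:generic} to $Y=G(\rho'_{z'})+W$. It shows that $G(\rho_z)\cap(G(\rho'_{z'})+W)\subseteq W$ for almost every $z$. This condition is measurable in $(z,z')$, so by Fubini's theorem it holds for almost every pair. It implies the hypothesis of~\eqref{eq:product}, and integrating gives $S_{\varphi\otimes\psi}=S_\varphi\otimes S_\psi$.

Finally, take $Z=(0,1]$ with Lebesgue measure, and let $\rho_z$ be proportional to $\mathrm{diag}(e^z,1)$. Then $G(\rho_z)=\QQ z$ and $\Gamma=\{0\}$. With $W=\{0\}$, the only switch of $\rho_z$ is $e_{11}$, with $g=z$. The resulting unitary in $L^\infty(Z)\otimes\matr_2$ is $1\otimes\mathrm{diag}(-1,1)$, which is not central.\qed

\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{99}

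\bibitem{AC} L.~Accardi and C.~Cecchini. ``Conditional expectations in von Neumann algebras and a theorem of Takesaki''. J. Funct. Anal. \textbf{45}, 245--273 (1982).

\bibitem{Pe} D.~Petz. ``A dual in von Neumann algebras with weights''. Q. J. Math. \textbf{35}, 475--483 (1984).

\bibitem{Wi} M.~M. Wilde. ``Recoverability in quantum information theory''. Proc. R. Soc. A \textbf{471}, 20150338 (2015). arXiv:1505.04661.

\bibitem{STH} D.~Sutter, M.~Tomamichel, and A.~W. Harrow. ``Strengthened monotonicity of relative entropy via pinched Petz recovery map''. IEEE Trans. Inf. Theory \textbf{62}, 2907--2913 (2016). arXiv:1507.00303.

\bibitem{PB} A.~J. Parzygnat and F.~Buscemi. ``Axioms for retrodiction: achieving time-reversal symmetry with a prior''. Quantum \textbf{7}, 1013 (2023). arXiv:2210.13531.

\bibitem{SLB} J.~Surace, C.~Li, and F.~Buscemi. ``Inevitability of the Petz transpose map'' (2026). arXiv:2610.40158.

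\bibitem{OU} K.~Ono and S.~Umekawa. ``Bayesian retrodiction singles out quantum theory'' (2026). arXiv:2612.22818.

\bibitem{KP} P.~Karmakar and A.~J. Parzygnat. ``Bayesian inference and retrodiction for faithful states on von Neumann algebras'' (2026). arXiv:2608.20001.

\bibitem{Hy} D.~H. Hyers. ``On the stability of the linear functional equation''. Proc. Natl. Acad. Sci. USA \textbf{27}, 222--224 (1941).

\bibitem{CFS} C.~M. Caves, C.~A. Fuchs, and R.~Schack. ``Unknown quantum states: the quantum de Finetti representation''. J. Math. Phys. \textbf{43}, 4537--4559 (2002).

\bibitem{FSS} C.~A. Fuchs, R.~Schack, and P.~F. Scudo. ``De Finetti representation theorem for quantum-process tomography''. Phys. Rev. A \textbf{69}, 062305 (2004).

\bibitem{Ta} M.~Takesaki. ``Theory of Operator Algebras I--III''. Springer (1979, 2003).

\bibitem{HS} E.~Hewitt and L.~J. Savage. ``Symmetric measures on Cartesian products''. Trans. Amer. Math. Soc. \textbf{80}, 470--501 (1955).

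\bibitem{Co} A.~Connes. ``Une classification des facteurs de type III''. Ann. Sci. \'Ec. Norm. Sup\'er. (4) \textbf{6}, 133--252 (1973).

\bibitem{vN} J.~von Neumann. ``On infinite direct products''. Compositio Math. \textbf{6}, 1--77 (1939).

\end{thebibliography}

\end{document}
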